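# Sparse, Dense, and Sparse Again: The Entropy Dynamics of Jointly Trained Softmax Attention and MLP

Claude

*Autonomous unpublished manuscript*

## Abstract

The JoMA framework (Tian et al., 2024) predicts that attention becomes sparse and then dense during training, and attributes the rebound to the nonlinearity of the MLP. We study this prediction for joint gradient flow on a finite sample, with softmax attention and no assumption on the backpropagated gradient. We first prove that attention over $M$ tokens can collapse and then return to nearly uniform even with a linear MLP. The cause is the collective pull of irrelevant tokens that correlate with the residual by chance. We then solve the trajectory of a nonlinear block, from zero initialization until the target is learned, for almost every target on a fixed number of tokens. The entropy is a damped oscillation. After the $k$-th token is found, it falls to $\log k$ and rebounds to $(1-k\beta/4)_+\log M$, to leading order. The single parameter $\beta$ combines the sample size and the attention learning rate. The dynamics has sharp transitions at $k\beta=2$ and $k\beta=4$. Past the first, more data makes training slower.

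## 1 Introduction

Attention and MLP layers are trained together, and each shapes the gradient of the other. Tian et al. (2024) found an invariant that ties the attention logits to squared MLP weights. From it they predicted that attention entropy drops while salient tokens are learned and rises when weaker tokens catch up. They observed such curves in language models, and found that large learning rates suppress the rise.

Their derivation holds the backpropagated gradient stationary, drops the softmax normalization, and approximates the MLP near one cluster of inputs. This leaves the central question open:

<p align="center"><i>When does trained attention become dense again, by how much, and why?</i></p>

We answer it for one block with a long context.

**The cause.** On a finite sample, each irrelevant token has a small chance correlation with the residual. None is strong enough to attract attention. But gradient flow conserves the sum of the logits, so together these tokens push the attended logits down. This produces an almost complete rebound, with or without nonlinearity (Theorem 1).

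**The trajectory.** For a nonlinear block we follow training through all its stages. Tokens are found one at a time, in the order given by the JoMA equation restarted after each blow-up (Theorem 2). We determine the entropy after each collapse and the height of each rebound (Theorem 3), and the duration of each plateau (Theorem 4):

| Plateau after $k$ tokens | Peak entropy | Attention for most of the plateau |
|---|---|---|
| $k\beta<2$ | $(1-k\beta/4)\log M$ | dense |
| $2<k\beta<4$ | $(1-k\beta/4)\log M$ | sparse |
| $k\beta>4$ | $o(\log M)$ | sparse |

### 1.1 Related Work

**Sparsity of trained attention.** Tian et al. (2023), Tarzanagh et al. (2023) and Varre et al. (2026) show that gradient training concentrates attention. Vashisht and Ramaswamy (2026) show that faster query-key learning sharpens it. Yüksel et al. (2026) analyze how several heads acquire sparse patterns in stages. Vural et al. (2026) treat an attention and MLP block on finite samples, for a few gradient steps.

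**Non-monotone attention.** Besides JoMA, the closest work is Chen et al. (2026), who identify recurring cycles of focus and dilution. They study population gradient flow on Markov data by linearizing around successive critical points, and their dilution comes from moving embeddings. Our mechanism comes from sampling. To our knowledge, ours is the first proof that follows one trajectory through arbitrarily many cycles and gives their heights and durations.

**Incremental learning.** Staircase targets are studied by Abbe et al. (2022) for MLPs and by Zhu et al. (2025) for reweighted kernel machines. Our limiting process resembles the saddle-to-saddle dynamics of diagonal linear networks (Pesme and Flammarion, 2023). Our path-length estimate adapts the argument of Łojasiewicz (1984).

## 2 Problem Setting

**Data.** The input $x$ is uniform on $\{\pm1\}^M$. There is an unknown set $S$ of $s$ *relevant* tokens. The pair $(x_S,y)$, with $|y|\le1$, has a fixed law and is independent of the *irrelevant* tokens. With $\chi_A(x)=\prod_{l\in A}x_l$, write
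$$\mathbb E[y\mid x]=\sum_{A\subseteq S}\theta_A\chi_A(x).$$
We train on $n$ independent examples with empirical mean $\hat{\mathbb E}$. Throughout, $M\to\infty$, $n/\log M\to\infty$ and $n=M^{o(1)}$. "With high probability" means with probability $1-o(1)$.

**Attention.** As in JoMA, embeddings are orthonormal, the query is fixed, and the logits $z\in\mathbb R^M$ are free parameters. Here each logit belongs to a position. The attention output is $p\circ x$, where $p_l=e^{z_l}/Z$ and $Z=\sum_le^{z_l}$. The entropy is $H=-\sum_lp_l\log p_l$.

**Training dynamics.** An MLP maps $p\circ x$ to $f(x)$. The residual is $r=y-f$ and the loss is $L=\frac12\hat{\mathbb E}r^2$. The logits follow $\dot z=-\eta\nabla_zL$ from $z=0$, while the MLP is trained simultaneously. Thus $H(0)=\log M$.

Put $g_l=-\partial L/\partial p_l$ and $C=\sum_lp_lg_l$. For any MLP,
$$\dot z_l=\eta p_l(g_l-C),\qquad \frac{d}{dt}e^{-z_l}=\frac\eta Z(C-g_l).\tag{1}$$
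Hence $\sum_lz_l=0$ and $Z\ge M$. For every set $J$ of tokens,
$$\sum_{l\notin J}p_l(C-g_l)=\frac1\eta\sum_{l\in J}\dot z_l.\tag{2}$$

## 3 The Rebound Does Not Require Nonlinearity

We begin with the MLP parameterization of JoMA: $f(x)=\Phi(W(p\circ x))$, where $\dot W=-\nabla_WL$ and $W(0)=0$. The head $\Phi$ is a fixed $C^2$ function with bounded gradient and Hessian, and $\langle v,\nabla\Phi\rangle\ge1$ everywhere for some fixed vector $v$. Nonconstant linear heads qualify, as do two-layer MLPs with a smooth leaky activation.

**Theorem 1 (Collapse and rebound).** *Let $S=\{1\}$ and $\theta_{\{1\}}\ne0$, and suppose $y$ is not a function of $x_1$. Let $\log^3M\le\eta\le\sqrt M$. With high probability there are times $t_1<t_2$ such that $H(t_1)=o(1)$ and either*
$$H(t_2)=(1-o(1))\log M$$
*or the pre-activation $p_1W_1$ has norm $M^{1/20}$ at $t_2$. The second case is impossible if $\Phi$ is linear or has one hidden unit.*

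**Remarks.** The linear analysis of JoMA predicts no rebound. It assumes a stationary gradient, so the salient token is never fully fitted. Under the square loss that token stops pulling once it is fitted, and the irrelevant tokens take over in Eqn. 2.

## 4 Training Dynamics of a Nonlinear Block

To follow many cycles we need an MLP that can fit any function of the attended tokens. We use a two-layer MLP with softmax activation, the key-value form of Sukhbaatar et al. (2019):
$$f(x)=\sum_{i=1}^N\mu_i\,\frac{\exp(\Gamma v_i^\top(p\circ x))}{\sum_{i'}\exp(\Gamma v_{i'}^\top(p\circ x))},\qquad \Gamma=\sqrt{\log M}.$$
The $v_i$ are independent, uniform on $\{\pm1\}^M$, and frozen. The width is $N\ge M^9$. The upper layer follows $\dot\mu=-N\nabla_\mu L$ from $\mu=0$.

**Assumption 1 (Scaling).** *$\eta\ge M$, and $\Gamma^{-1}\log(n\eta/M)\to\beta\in[0,\infty)$.*

Progress is measured by a clock that runs in proportion to the attention on irrelevant tokens:
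$$\sigma(t)=\frac1T\int_0^t\frac MZ\,dt',\qquad T=\frac{M}{\Gamma\sqrt\eta}.$$

**The race.** Give each $l\in S$ a vector $u_l=(u_{l,B})_{B\subseteq S\setminus\{l\}}$, initially zero. Let $\mathcal M(\sigma)$ be the set of tokens whose vectors have blown up. The other vectors follow
$$\frac{du_{l,B}}{d\sigma}=\theta_{B\cup\{l\}}\,\mathbb 1[B\subseteq\mathcal M(\sigma)]\,\exp\big(\|u_l\|^2/2\big).\tag{3}$$
This is the JoMA equation, with a drive that gains coordinates whenever a token is found.

**Definition 1.** *A target is regular if the tokens blow up one at a time, in an order $j_1,\dots,j_s$, at clocks $\sigma_1<\dots<\sigma_s<\infty$, and $\theta_{S_k}\ne0$ for each $S_k=\{j_1,\dots,j_k\}$.*

We set $\sigma_0=0$ and $S_0=\emptyset$. Lebesgue-almost every target is regular (Appendix A.6). So is every staircase $\sum_{k\le s}\theta_kx_1\cdots x_k$ with nonzero coefficients, for which $\sigma_k=\sqrt{\pi/2}\sum_{i\le k}1/|\theta_i|$.

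Theorems 2–4 hold with high probability, for regular targets, under Assumption 1.

**Theorem 2 (Order of learning).** *There are times*
$$\Gamma=t_0<t_0'<t_1<t_1'<\dots<t_s=M^{1/2+o(1)}$$
*with $t_{k+1}-t_k'=O(M^{1/4})$ and $\sigma(t_k)=\sigma_k+o(1)$. On the plateau $I_k=[t_k,t_k']$, and at $t_s$ when $k=s$,*
$$\max_x\big|f(x)-\mathbb E[y\mid x_{S_k}]\big|=o(1).$$
*Irrelevant logits are $o(1)$ up to $t_s$. For each fixed $c>0$, we have $z_{j_k}=\frac12\|u_{j_k}(\sigma)\|^2+o(1)$ while $\sigma\le\sigma_k-c$.*

**Theorem 3 (Entropy law).** *For $1\le k\le s$,*
$$H(t_k)=\log k+o(1).$$
*For $1\le k<s$,*
$$\max_{t\in I_k}H(t)=\big((1-k\beta/4)_++o(1)\big)\log M.$$
*Throughout $I_k$, each token of $S_k$ has attention at least $\min\{1/k,\beta/4\}-o(1)$.*

**Remarks.** Two effects make attention denser. The arrival of less salient tokens, which JoMA describes, raises the floor from $\log1$ to $\log s$. The sampling effect acts on the larger scale $\log M$. When $\beta=0$, for example with $\eta=M$ and $n=\log^2M$, attention collapses $s$ times and returns to nearly uniform in between. When $\beta>4$, the same MLP has no rebound of that size on any plateau.

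## 5 How Long Does Attention Stay Sparse?

**Theorem 4 (Duration of a plateau).** *Let $1\le k<s$.*

- *If $k\beta<2$, then $H=(1-k\beta/4+o(1))\log M$ on all but an $o(1)$ fraction of $I_k$, and*
$$|I_k|=(1+o(1))\,\frac{M}{\Gamma\sqrt\eta}\cdot\frac{\sigma_{k+1}-\sigma_k}{1-k\beta/4}.$$
- *If $k\beta>2$, then $H\le\log k+o(1)$ on all but an $o(1)$ fraction of $I_k$, and*
$$|I_k|=n\sqrt\eta\,e^{-2\Gamma/k}\,\Gamma^{O(1)}.$$

**Remarks.** Tian et al. saw no benefit of the rebound in a single layer. Theorem 4 gives one. The clock nearly stops while attention is collapsed, so the search for the next token waits for attention to spread. In the second regime this wait dominates, and it grows with both $n$ and $\eta$.

## 6 Discussion

**Dependence on the model.** Eqn. 2 holds for every MLP, and Theorem 1 covers a broad class of heads. The constants $2$ and $4$ come from the exponential saturation of our nonlinear MLP. We do not treat several layers, content-dependent logits or trained embeddings. We also give no upper bound on the entropy inside the short windows $(t_k',t_{k+1})$.

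**Relation to experiments.** Our results are asymptotic, and we report no experiments. Suppression of the rebound at large $\eta$ resembles the learning-rate experiment of Tian et al. The comparison is qualitative, since $\eta$ is a ratio of learning rates. The dependence on $n$ offers a separate test of whether this mechanism operates in language models.

## 7 Conclusion

Softmax attention trained with an MLP on finite data can alternate many times between sparse and dense. In the block we solve, the JoMA invariant decides which token comes next. The product of sample size and attention learning rate decides how far attention spreads in between, and how long it stays sparse.

## A Proofs

### A.1 Conventions and the sample

Constants $K,c>0$ do not depend on $M$ and may change between lines. A quantity is *negligible* if it is $O(M^{-c})$. The empirical $L^2$ norm is $\|\cdot\|_n$. Let $V=(-\dot L)^{1/2}$. Then $\int V^2\le L(0)$ and $\|\dot z\|\le\sqrt\eta\,V$.

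Choose $\nu$ with $n^{-1/2}\ll\nu\ll(\log M)^{-1/2}$. By Hoeffding's inequality, the following hold with high probability.

- **(S1)** For $A\subseteq S$, the empirical means of $\chi_A$, $y\chi_A$ and $y^2$ are within $\nu$ of their expectations.
- **(S2)** For $B\subseteq S$, the empirical means of $\chi_Bx_l$ and $y\chi_Bx_l$ are $o(1)$, uniformly in $l\notin S$.
- **(S3)** The $n\times(M-s)$ matrix $\mathsf X$ of irrelevant tokens satisfies $\|\mathsf X\mathsf X^\top/M-I\|\le Kn\sqrt{\log M/M}=o(1)$.

By (S3) and Cauchy–Schwarz, if $\|h\|_n,\|h'\|_n\le K$ and $m_l=1+o(1)$ uniformly, then
$$\sum_{l\notin S}m_l\,\hat{\mathbb E}[hx_l]\,\hat{\mathbb E}[h'x_l]=\frac Mn\big(\hat{\mathbb E}[hh']+o(1)\big).\tag{4}$$

### A.2 Proof of Theorem 1 (Section 3)

In this proof let $\sigma=\sqrt\eta\int dt/Z$, $p_0=1-p_1$ and $G_l=\hat{\mathbb E}[rx_l\nabla\Phi]$. Then $\dot W_l=p_lG_l$, $g_l=\langle W_l,G_l\rangle$ and $p_lg_l=\frac12\frac d{dt}\|W_l\|^2$.

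**Irrelevant logits stay small.** Fix a constant $\bar\sigma$. Work while $\sigma\le\bar\sigma$, $\|W_1\|\le M^{1/10}$, and $|z_l|\le1$ for $l\ne1$. For $l\ne1$ we have $\|W_l\|\le K/\sqrt\eta$, so the pre-activation is $p_1W_1x_1+o(1)$. The values $\Phi(\pm p_1W_1)$ are bounded because the loss is. By (S2), $G_l=o(1)$ and $g_l=o(\eta^{-1/2})$. Also
$$\int p_0V\le K\Big(\int p_0\Big)^{1/2}\le KM^{1/2}\eta^{-1/4}.\tag{5}$$
Since $|C|\le M^{1/10}V+o(\eta^{-1/2})$ and $1/Z\le Kp_0/M$, we get
$$\int(\eta/Z)|C|\le K\eta^{3/4}M^{-2/5}+o(1)=o(1).$$
Eqn. 1 now gives $z_l=o(1)$, so the condition on these logits never fails first. Moreover $z_1=-\sum_{l\ne1}z_l\le M$, so the clock advances at a rate bounded below for each $M$.

**Collapse.** Fix a small $\delta_0>0$ and let $X=\int p_1$. While $\|W_1\|\le\delta_0$,
$$G_1=\theta_{\{1\}}\nabla\Phi(0)+O(\delta_0).$$
Hence $\|W_1\|\asymp X$ and $g_1\ge cX$. Eqn. 1 gives $e^{-z_1}\le2$, so $X\ge\sigma/(2\sqrt\eta)$. Using Eqn. 1 again gives $0<e^{-z_1}\le2-c\sigma^2$. Thus $\|W_1\|$ reaches $\delta_0$ by a clock $\sigma_*$ that does not depend on $\bar\sigma$.

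Suppose $p_0\ge\eta^{-2/5}$ until then, so that $z_1\le K\log M$. Integrating $\dot z_1/\eta=p_0p_1g_1-p_1\sum_{l\ne1}p_lg_l$ gives
$$\eta^{-2/5}\delta_0^2/2\le K\eta^{-1}\log M+K\eta^{-1/2},$$
which is false for large $M$. At the first time $t_1$ with $p_0=\eta^{-2/5}$, we therefore have $H=o(1)$, $\sigma\le\sigma_*$ and $z_1\le K\log M$.

**Rebound.** Let $Q=\sum_{l\ne1}\|W_l\|^2$. Eqn. 4 gives $Q\le K\sigma^2M/(n\eta)$. For a lower bound put $\zeta=y-\mathbb E[y\mid x_1]$. By (S1), $\hat{\mathbb E}[\zeta r\langle v,\nabla\Phi\rangle]\ge\mathbb E\zeta^2-o(1)$. So Eqn. 4 gives
$$\sum_{l\ne1}\hat{\mathbb E}[\zeta x_l]\langle v,W_l\rangle\ge\frac{c\sigma M}{n\sqrt\eta},$$
and Cauchy–Schwarz gives $Q\ge c\sigma^2M/(n\eta)$. The constants in these two bounds on $Q$ do not depend on $\bar\sigma$. Choose $\bar\sigma$ so large that reaching it forces $Q-Q(t_1)\ge M/(n\eta)$.

Run from $t_1$ until $p_1=1/\log M$, or $\|p_1W_1\|=M^{1/20}$, or $\sigma=\bar\sigma$. On this interval $z_1\ge0$, $\|W_1\|<M^{1/10}$, and
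$$|C|=|g_1-\dot z_1/(\eta p_1)|\le M^{1/10}V.$$
Eqn. 2 reads $\dot Q/2=p_0C-\dot z_1/\eta$. By Eqn. 5,
$$Q-Q(t_1)\le KM^{3/5}\eta^{-1/4}+K\eta^{-1}\log M=o\big(M/(n\eta)\big).$$
So one of the first two events occurs. In the first, $H=(1-o(1))\log M$.

If $\Phi$ is linear or has one hidden unit, $W_1$ stays on a line along which the slope of $\Phi$ is bounded away from zero. Then $p_1W_1$ is bounded because the loss is. ∎

### A.3 Reduced dynamics of the nonlinear block (Section 4)

Under Assumption 1, $\eta/M$ and $e^\Gamma$ are $M^{o(1)}$, and $\dot\sigma\le1/T=M^{-1/2+o(1)}$. Set
$$\delta=M^{-2},\qquad b=\sqrt{M/(n\eta)},\qquad \bar g=b^2/T=\Gamma/(n\sqrt\eta).$$

Define the *gate* $\lambda_l=\tanh(\Gamma p_l)$, its defect $\alpha_l=1-\lambda_l$, and the *exposure* $X_l=\int_0^t\lambda_l$. We use
$$\alpha_l\asymp1-\lambda_l^2\asymp e^{-2\Gamma p_l},\qquad cp_l\le\lambda_l\le\Gamma p_l,\qquad \Gamma p_l(1-\lambda_l^2)\le\lambda_l.$$
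For $A\subseteq[M]$ put $\lambda^A=\prod_{l\in A}\lambda_l$ and $r_A=\hat{\mathbb E}[r\chi_A]\in[-1,1]$, and define
$$w_A=\int_0^t\lambda^Ar_A,\qquad c_A=\lambda^Aw_A,\qquad G_l=\sum_{A\ni l}\lambda^{A\setminus l}w_Ar_A.$$
Thus $\lambda_lG_l=\frac12\frac d{dt}\sum_{A\ni l}w_A^2$.

**Lemma 1.** *With high probability, for all $t\le M^{2/3}$, $x$ and $l$,*
$$f(x)=\sum_Ac_A\chi_A(x)+O(\delta),\qquad g_l=\Gamma(1-\lambda_l^2)G_l+O(\delta),\qquad\|\dot w\|\le V+\delta.$$

*Proof.* Let $m_N(q)=N^{-1}\sum_ie^{\Gamma v_i^\top q}$ and $m(q)=\prod_l\cosh(\Gamma q_l)\ge1$. By Hoeffding's inequality and a union bound,
$$\Big|N^{-1}\sum_i\chi_A(v_i)\Big|\le\sqrt{6|A|\log M/N}\quad\text{for all }A\ne\emptyset.$$
Expand $e^{\Gamma v^\top q}=\prod_l(\cosh\Gamma q_l+v_l\sinh\Gamma q_l)$ and use $\sqrt{|A|}\le2^{|A|}$. On $\|q\|_1\le2$, this bounds $m_N-m$ and its partial derivatives by $e^{O(\Gamma)}\sqrt{\log M/N}$.

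The kernel of the upper layer is $\mathcal K(q,q')=m_N(q+q')/(m_N(q)m_N(q'))$. At $q=p\circ x$ and $q'=p'\circ x'$, it and its partial derivatives are therefore within $M^{-4}$ of those of $\prod_l(1+\lambda_l\lambda_l'x_lx_l')$. Substitute this into
$$f_t(x)=\int_0^t\hat{\mathbb E}'\big[r'(t')\,\mathcal K(p(t)\circ x,\,p(t')\circ x')\big]dt',\qquad V^2\ge\hat{\mathbb E}\hat{\mathbb E}'[rr'\mathcal K],$$
where $\hat{\mathbb E}'$ averages over a second training example. ∎

We work under the following conditions, which will be shown to persist:
$$t\le M^{2/3},\quad\sigma\le\sigma_s+1,\quad|w_A|\le3\ \ (A\subseteq S),\quad|z_l|\le1\ \ (l\notin S).\tag{P}$$
Let $\varepsilon=V/\sqrt\eta+\delta$. Then $|\dot z_l|/\eta\le\varepsilon$ and $\int\varepsilon\le KM^{-1/6}$.

Call a token *quiet* if its logit has been bounded so far. A quiet token has $\lambda_l\le K\dot\sigma/\sqrt\eta$ and $X_l\le K/\sqrt\eta$.

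**Lemma 2.** *Under (P):*

*(a) For every $l$, $\sum_{A\ni l}\lambda^{A\setminus l}|w_A|\le KX_l$. The terms with $A\setminus l\not\subseteq S$ sum to at most $KX_l\Gamma^2/M$.*

*(b) Let $J\subseteq S$, with all tokens outside $J$ quiet. Then $\sum_{A\not\subseteq J}c_A\chi_A$ is at most $M^{-1/2+o(1)}$ pointwise in absolute value, and at most $Kb^2\dot\sigma$ in $\|\cdot\|_n$. Also $r_A=\theta_A-c_A+O(\nu)$ for $A\subseteq S$.*

*(c) $\int(\eta/Z)|C|=o(1)$, and $z_l=o(1)$ uniformly in $l\notin S$.*

*(d) $|C|\le K\min\{1,V\}+M^{-1/2+o(1)}$. If $l\in S$ and $\lambda_l\ge1/2$, then $|C|\le K\Gamma(\alpha_lV+\varepsilon)$.*

*(e) Suppose $\hat{\mathbb E}[r(t)r(t')]\ge c$ for all $t'\le t$, and $m_l=1+o(1)$ uniformly. Then $M^{-1}\sum_{l\notin S}m_lg_l=\Theta(\sigma\bar g)+O(1/M)$.*

*Proof.* (a) We have $|w_A|\le\int\lambda^A$, so the sum is at most
$$\int_0^t\lambda_l(t')\prod_{i\ne l}\big(1+\lambda_i(t)\lambda_i(t')\big)dt'.$$
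Both claims follow from $\sum_{i\notin S}\lambda_i(t)\lambda_i(t')\le K\Gamma^2/M$.

(b) By (a), the pointwise bound is $K\sum_{l\notin J}\lambda_lX_l\le K\Gamma/\sqrt\eta$. With $J=S$, (S1) then gives the formula for $r_A$.

Sets containing a token of $S\setminus J$, or two irrelevant tokens, contribute at most $K\Gamma^2\dot\sigma/\eta\le b^2\dot\sigma$. The remaining sets are $B\cup l$ with $B\subseteq J$ and $l\notin S$. By (S3), $\sum_lr_{B\cup l}^2\le2M/n$, hence $\sum_lw_{B\cup l}^2\le Kb^2$. By (S3) again, their contribution has norm at most $K\sqrt{M/n}\,(\dot\sigma/\sqrt\eta)\,b=Kb^2\dot\sigma$.

(c) By (S2) and (b), $r_{B\cup l}=o(1)$ for $B\subseteq S$ and $l\notin S$. Hence $G_l=o(\eta^{-1/2})$ and $\int(\eta/Z)\max_{l\notin S}|g_l|=o(1)$. Eqn. 2 with $J=S$ gives
$$(\eta/Z)|C|\le K(\eta/Z)\max_{l\notin S}|g_l|+K\eta\varepsilon/M.$$
Integrate and apply Eqn. 1.

(d) The bound on $G_l$ gives $\sum_{A\ni l}w_A^2=o(1/\eta)$ for $l\notin S$, so $\|w\|\le K$. For $l\in S$ we get $|\lambda_lG_l|\le K(V+\delta)$, and $|G_l|\le K$ by (a) and (P). Summing $p_lg_l$ proves the first bound. The second follows from $C=g_l-\dot z_l/(\eta p_l)$.

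(e) For $l\notin S$, parts (a) and (c) give
$$\sqrt\eta\,G_l=\sum_{B\subseteq S}\int(1+o(1))\lambda^B(t)\lambda^B(t')\,r_{B\cup l}(t)\,r_{B\cup l}(t')\,d\sigma(t')+O(\Gamma^2/M).$$
Sum over $l$ using Eqn. 4, and note that $1\le\sum_B\lambda^B(t)\lambda^B(t')\le2^s$. ∎

Part (e) is the force that drives the rebound.

### A.4 One cycle

At stage $k$, let $\hat\theta=\theta+O(\nu)$ be the empirical least-squares coefficients on subsets of $S_k$, and let $L_k$ be their loss. On these coordinates put $d=\hat\theta-w$. Also set
$$a=e^{-2\Gamma/k},\qquad\alpha=\max_{l\in S_k}\alpha_l,\qquad p_0=\sum_{l\notin S_k}p_l,$$
with $a=e^{-\Gamma}$ and $\alpha=0$ when $k=0$.

If $\rho\le K$ bounds $\|f-\sum_{A\subseteq S_k}c_A\chi_A\|_n$, the normal equations give
$$(r_A)_{A\subseteq S_k}=(I+O(\nu))(\hat\theta-c)+O(\rho),\qquad L=L_k+\big(\tfrac12+O(\nu)\big)\|\hat\theta-c\|^2+O(\rho).\tag{6}$$

**The induction.** We construct $t_k\le M^{1/2+o(1)}$ such that (P) has held so far, all tokens outside $S_k$ are quiet, and
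$$\sigma(t_k)=\sigma_k+o(1),\qquad\|d(t_k)\|+\alpha(t_k)\le K\Gamma a.\tag{7}$$
For $k=0$ take $t_0=\Gamma$. Up to then the clock is negligible, all logits are $o(1)$ by Eqn. 1, and $\dot d=-d$ up to a negligible error.

Given $t_k$ with $k<s$, let $j=j_{k+1}$. Let $t_k'$ and $t_k''$ be the times at which $X_j$ reaches $M^{-1/20}$ and $\Gamma^{-2}$. The *search* is $[t_k,t_k'']$. It is followed by a *fit* of duration $O(\Gamma)$, ending at $t_{k+1}$.

During both we provisionally assume:

- (P) holds;
- $\lambda_l\ge1/2$ for $l\in S_k$;
- $|z_l|\le K_0$ for $l\in S\setminus S_{k+1}$, where $K_0$ exceeds by one the values $\|u_l(\sigma_{k+1})\|^2/2$.

Each estimate below is first proved up to the first failure of these conditions. Together the estimates make all the conditions strict, so none fails.

**Lemma 3 (The MLP barely moves).** *During the search,*
$$\int_{t_k}^tV+\|d\|+\|\hat\theta-c\|+\alpha\le K\big(\Gamma a+\Gamma b+\sqrt{X_j}\big)=o(1).$$

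*Proof.* By Lemma 2(b) with $J=S_{k+1}$, we may take $\rho=K(b^2\dot\sigma+\lambda_jX_j+\delta)$. Then $\int\rho\le K(b^2+X_j^2)$. The gates in $S_k$ are at least $1/2$, so Eqn. 6 gives $\|\hat\theta-c\|\le K(V+\rho)$ and
$$|L-L_k|\le K(V^2+\rho).\tag{8}$$
Monotonicity of $L$ and Eqns. 6 and 7 give
$$|L-L_k|+\|\hat\theta-c\|^2\le K(\Gamma^2a^2+X_j).$$

Where $V^2\ge\rho$, Eqn. 8 gives $V\le-K\dot L/\sqrt{|L-L_k|}$. These times contribute at most $K(\Gamma a+\sqrt{X_j})$ to $\int V$. Elsewhere $|L-L_k|+\delta\le K\rho$. By Cauchy–Schwarz, those times contribute at most
$$\Big(\int\frac{-\dot L}{|L-L_k|+\delta}\Big)^{1/2}\Big(K\int\rho\Big)^{1/2}\le K\Gamma(b+X_j).$$
Since $\Gamma X_j\le\sqrt{X_j}$, this bounds $\int V$, and hence $\|d\|$. Note that $\Gamma b=o(1)$ because $n\gg\log M$.

Finally, $w_A(1-\lambda^A)=(\hat\theta-c)_A-d_A$. Taking $A=S_k$, where $\theta_A\ne0$, bounds $\alpha$. ∎

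For $t$ in a search and any $t'\le t$, (S1) now gives
$$\hat{\mathbb E}[r(t)r(t')]\ge\sum_{A\subseteq S}(\theta_A-c_A(t))(\theta_A-c_A(t'))-o(1)\ge\theta_{S_{k+1}}^2-o(1).$$
So Lemma 2(e) applies throughout every search.

**Lemma 4 (The race).** *Quiet relevant tokens follow Eqn. 3, in the sense that $\sqrt\eta\,w_{B\cup l}=u_{l,B}+o(1)$ and $z_l=\|u_l\|^2/2+o(1)$. There is a constant $K_1$ such that $j$ is quiet while $\sqrt\eta X_j\le K_1$, and afterwards*
$$G_j\ge cX_j.\tag{9}$$
*The clock is at most $\sigma_{k+1}+o(1)$ during the search, and equals $\sigma_{k+1}+o(1)$ at $t_k'$.*

*Proof.* Let $l\in S$ be quiet and $U_{l,B}=\sqrt\eta\,w_{B\cup l}$. Then $\Gamma p_l(1-\lambda_l^2)=(1+o(1))\lambda_l$ and $\eta\int|\lambda_lG_l|\le K$. Integrating Eqn. 1 with Lemma 2(a,c) gives the JoMA invariant $z_l=\|U_l\|^2/2+o(1)$. Therefore
$$\frac{dU_{l,B}}{d\sigma}=\lambda^B\big(\theta_{B\cup l}+o(1)\big)e^{\|U_l\|^2/2}.$$

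During search $i$, Lemma 3 gives $\lambda^B=1-o(1)$ for $B\subseteq S_i$. For any other $B$, $\int\lambda^Bdt\le1$, so $\int\lambda^Bd\sigma$ is negligible. Fits also take negligible clock. By Eqn. 7 and Grönwall's inequality, $U_l$ tracks $u_l$ while the latter is bounded. Since $\|U_j\|\le K\sqrt\eta X_j$, the invariant also shows that $j$ is quiet while $\sqrt\eta X_j$ is bounded.

Consider $A\subseteq S$ with $j\in A$. If $\theta_A\ne0$, then as long as $|c_A|\le\frac34|\theta_A|$, both $r_A$ and $w_A$ have the sign of $\theta_A$, and $|r_A|\ge c$. In particular $|w_{S_{k+1}}|\ge c(X_j-X_j(t_k))$. If $\theta_A=0$, then $\frac d{dt}|w_A|\le K\nu\lambda_j$. Hence
$$G_j\ge c\big(X_j-X_j(t_k)\big)-o(1)X_j.$$
This proves Eqn. 9, because $X_j(t_k)\le K/\sqrt\eta$.

For each fixed $Y\ge K_1$, tracking shows that $\sqrt\eta X_j$ exceeds $Y$ before the clock reaches $\sigma_{k+1}$. At that point $e^{-z_j}\le2$. Afterwards, by Eqns. 1 and 9, $e^{-z_j}$ falls at rate at least $cY$ per unit clock whenever $\lambda_j\le1/2$, up to a total error $o(1)$. The times with $\lambda_j>1/2$ have measure at most one. So the search lasts at most $K/Y+o(1)$ more clock. As $Y$ is arbitrary, this proves the upper bound.

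Tracking also shows that $t_k'$ cannot occur before clock $\sigma_{k+1}-o(1)$. There are no ties, so the other logits stay strictly below $K_0$. ∎

For $k\ge1$ we need to measure how deep a collapse is. Define
$$m=\Big(\prod_{l\in S_k}p_l\Big)^{1/k},\qquad\psi=m/p_0,\qquad\omega_l=p_l/p_0.$$
Differentiating $\log\psi=\frac1k\sum_{l\in S_k}z_l-\log\sum_{l\notin S_k}e^{z_l}$ gives the exact identity
$$\dot\psi=m\eta\sum_{l\notin S_k}\omega_l\big(\tfrac1k+\omega_l\big)(C-g_l).\tag{10}$$
The weights in this sum total between $1/k$ and $2$. The preceding fit (Lemma 7) supplies
$$\psi(t_k)\ge c\eta\Gamma a.\tag{11}$$

**Lemma 5 (Time on a plateau).** *We have $|I_0|\le KT$. For $k\ge1$, split $I_k$ into*
$$\mathcal C=\{p_0<M^{-1/10}\},\qquad\mathcal D=\Big\{t\notin\mathcal C:\ \min_{l\in S_k}\alpha_l\ge b/\Gamma^3,\ \lambda_j\le1/2\Big\},$$
*and the rest $\mathcal R$. Then*
$$|\mathcal C|\le K\Gamma^3T\frac a{b^2},\qquad|\mathcal D\cup\mathcal R|\le K\Gamma^3T\frac{(a+b)^2}{b^2},\qquad|\mathcal R|\le KT\frac{a+b}{\Gamma b}.$$
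*If $k\beta>2$, then $|I_k|\ge Ta/b^2$.*

*Proof.* The set $\{\lambda_j>1/2\}$ has measure at most one. Outside it $\dot\sigma=(1+o(1))/T$ when $k=0$, which proves the first claim.

*The outside force.* Let $k\ge1$. When $\lambda_j\le1/2$,
$$\sum_{l\notin S_k}\omega_lg_l\ge c\bar g,\qquad\sum_{l\notin S_k}\omega_l\big(\tfrac1k+\omega_l\big)g_l\ge c\bar g.\tag{12}$$
Indeed, Lemma 2(e) covers the irrelevant tokens. A quiet relevant token has weight $O(1/M)$ and $|g_l|\le Kn\bar g$. If $j$ is not quiet, Eqn. 9 gives $g_j\ge\bar g$. The same argument shows that both sums are at least $-K/M$ at all times on $I_k$, and at most $K\bar g$ while $j$ is quiet.

*The sets $\mathcal D$ and $\mathcal R$.* Outside $\mathcal C$, when $\lambda_j\le1/2$, Eqns. 2 and 12 and Lemma 2(d) give
$$c\bar g\le K\Gamma V\min_{l\in S_k}\alpha_l+KM^{1/10}\varepsilon.$$
The last term has negligible integral. On $I_k$, Lemma 3 bounds both $\alpha$ and $\int V$ by $K\Gamma(a+b)$. Integrating over $\mathcal D\cup\mathcal R$ and over $\mathcal R$ proves their bounds.

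*The set $\mathcal C$.* Integrate the derivative of $(\psi-M^{1/20})_+$ from time zero, keeping $S_k$ fixed. Where $\psi>M^{1/20}$, we have $p_0\le M^{-1/20}$. Some $l\in S_k$ then has $\alpha_l\le Ka$, so $|C|\le K\Gamma(aV+\varepsilon)$.

The whole path so far has $\int V\le K\Gamma$, by Lemma 3 on searches and Cauchy–Schwarz on fits. So the $C$ term in Eqn. 10 contributes at most $K\eta\Gamma^2a$.

On earlier searches the weighted sum of the $g_l$ is at least $-K/M$, by Lemma 2(e). On fits and on $[0,t_0]$ it is negligible. These periods contribute at most $\eta$ times a negligible quantity. On $I_k$ we have $m\ge1/(2\Gamma)$, so $\psi>M^{1/20}$ on $\mathcal C$. By Eqn. 12,
$$0\le K\eta\Gamma^2a-c\eta\bar g\,(|\mathcal C|-1)/\Gamma.$$

*The lower bound.* If $k\beta>2$, then $\int_{I_k}|C|\le K\Gamma^3(a+b)^2=o(a)$. While $j$ is quiet and $t-t_k\le a/\bar g$, Eqns. 10 and 11 give
$$\psi\ge c\eta\Gamma a-K\eta a\ge\eta a.$$
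So $p_0\le1/(\eta a)$, and the clock advances negligibly. Hence $j$ stays quiet for this entire period, whose length is $Ta/b^2$. ∎

In particular, $t_k'$ is reached within time $M^{1/2+o(1)}$.

**Lemma 6 (Leaving the plateau).** *From $t_k'$ through the next fit, $\lambda_j\ge cM^{-1/4}$. Hence $t_k''-t_k'\le KM^{1/4}$.*

*Proof.* Eqn. 8 gives $\dot L\le-c(L-L_k)+\rho$. Thus $L\le L_k+M^{-1/3}$ at time $t_k+\Gamma^3$, when $j$ is still quiet.

Suppose $L(t_k')>L_k-M^{-1/4}$. On the interval where $X_j$ grows from $M^{-1/4}$ to $M^{-1/20}$, we then have $\int V^2\le2M^{-1/4}$. By Eqn. 9,
$$\int p_jg_j\ge ce^{-2\Gamma}\int\lambda_jX_j-K/M\ge M^{-1/10-o(1)}.$$
But Eqn. 1, Lemma 2(d), $\int p_j\le K$ and Cauchy–Schwarz give
$$\int p_jg_j\le\int\varepsilon+\int p_j|C|\le KM^{-1/8}.$$
This is a contradiction, so $L\le L_k-M^{-1/4}$ from $t_k'$ on. Eqn. 6 and Lemma 2(b) give $L\ge L_k-K\lambda_j-M^{-1/2+o(1)}$, and the claim follows. ∎

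For the fit we raise the index by one. The new token is $j=j_k$, the *old* tokens are $S_{k-1}$, and $a,d,\alpha,p_0$ refer to $S_k$.

**Lemma 7 (Collapse).** *There is a time $t_k\le t_{k-1}''+2\Gamma$ at which Eqns. 7 and 11 hold, $p_0\le M^{-1/3}$, and $p_l=1/k+O(1/\Gamma)$ for $l\in S_k$.*

*Proof.* Let $\tau=t-t_{k-1}''\in[0,\tau_*]$, where $e^{-\tau_*}=\Gamma a$. The clock advances negligibly, so tokens outside $S_k$ stay quiet. Put
$$d^0_A=\theta_A\mathbb 1[j\in A],\qquad\Delta=\|d-e^{-\tau}d^0\|.$$
Lemma 3 gives $\Delta(0)=o(1)$. Add the provisional condition $\Delta\le\epsilon_0e^{-\tau}$, for a small constant $\epsilon_0$.

By Eqn. 6,
$$r_A=d_A+w_A(1-\lambda^A)+O(\nu e^{-\tau}+\nu\alpha).$$
Thus $\dot d=-d+O(\nu e^{-\tau}+\alpha)$. Since $\nu\Gamma=o(1)$,
$$e^\tau\Delta(\tau)\le o(1)+K\int_0^\tau e^{\tau'}\alpha\,d\tau'.\tag{13}$$
Substituting the formula for $r_A$ into $G_l$, for $l\in S_k$, gives
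$$G_l=\sum_{l\in A\subseteq S_k}\lambda^{A\setminus l}\Big[(d^0_A)^2e^{-\tau}(1-e^{-\tau})+w_A^2(1-\lambda^A)\Big]+O(\Delta+\nu e^{-\tau}+\nu\alpha).\tag{14}$$
Every term of this sum is nonnegative.

Call a time *typical* if $\varepsilon\le M^{-2/5}$. The other times have measure $O(M^{-1/5})$. At a typical time, Eqn. 1 and Lemma 6 make $g_l-C$ negligible for $l\in S_k$, and Eqn. 2 gives $p_0|C|\le KM^{-2/5}$. Either $p_0\ge1/2$, or some $l\in S_k$ has $p_l\ge1/(2k)$. In both cases $|C|\le K\Gamma e^{-\Gamma/k}$. So at typical times
$$\alpha_l|G_l|\le Ke^{-\Gamma/k}\qquad(l\in S_k).\tag{15}$$

*Step 1: $\tau\le1$.* For small $\epsilon_0$, the bound $|c_A|\le\frac34|\theta_A|$ still holds for $A\ni j$ with $\theta_A\ne0$. So Eqn. 9 persists, and $G_j\ge c\Gamma^{-2}$. For old $l$, the term $A=S_{k-1}$ of Eqn. 14 gives $G_l\ge c\alpha_l-K\Delta-o(1)$.

By Eqn. 15, $\alpha\le K\Delta+o(1)$ at typical times. Eqn. 13 and Grönwall's inequality give $\Delta=o(1)$, and then $\alpha=o(1)$ at typical times.

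*Step 2: $\tau\ge1$.* Let $l$ have the smallest gate in $S_k$. All other gates in $S_k$ are at least $1/2$. For small $\epsilon_0$, the term $A=S_k$ of Eqn. 14 gives $G_l\ge c(e^{-\tau}+\alpha)$. Also $|G_{l'}|\le K(e^{-\tau}+\alpha)$ for all $l'\in S_k$.

At a typical time the $g_{l'}$ agree with $C$ up to negligible errors, and $g_l\ge M^{-o(1)}$. Hence all defects $\alpha_{l'}$ are comparable, and $p_0\le M^{-1/3}$. It follows that
$$p_{l'}=1/k+O(1/\Gamma),\qquad\alpha\asymp a,\qquad C\ge c\Gamma ae^{-\tau}.$$
Eqn. 13 now gives $e^\tau\Delta\le o(1)+Kae^{\tau_*}=o(1)$.

*Step 3: the old gates.* Let $h_A=w_A(1-\lambda^A)$. Then
$$L=L_k+\tfrac12\|d+h\|^2+o(1),\qquad\langle d,h\rangle\ge-o(1).$$
We have $h=o(1)$ at $\tau=0$ and at typical times. Every time lies within a negligible distance after such a time. Since $L$ decreases and $d$ is Lipschitz, $h=o(1)$ at all times. For $k\ge2$, taking $A=S_{k-1}$ shows that the old gates are $1-o(1)$. All provisional conditions are now strict.

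Choose $t_k$ typical with $\tau\in[\tau_*-1,\tau_*]$. Step 2 gives Eqn. 7 and the claims about $p$. Finally, integrate Eqn. 10 from $\tau=1$ to $t_k$. At typical times $m\ge c$ and $C\ge c\Gamma ae^{-\tau}$. The outside forces $g_l$ and the atypical times contribute $\eta$ times a negligible quantity. This proves Eqn. 11. ∎

### A.5 Proofs of Theorems 2–4 (Sections 4 and 5)

Lemmas 3–7 complete the induction. Theorem 2 follows, with Lemma 2(b) giving the bound uniformly in $x$. Lemma 7 gives $H(t_k)=\log k+o(1)$.

Let $P$ be the attention on irrelevant tokens. Their logits are $o(1)$, so
$$H=P\log M+O(1),\qquad\dot\sigma=(1+o(1))P/T.$$
On $I_k$, Lemma 3 gives $\alpha\le K\Gamma(a+b)$, where $b=e^{-\beta\Gamma/2+o(\Gamma)}$. Therefore $p_l\ge\min\{1/k,\beta/4\}-o(1)$ for $l\in S_k$, and $P\le(1-k\beta/4)_++o(1)$. This proves Theorem 3 when $k\beta\ge4$.

Let $k\beta<4$, so that $a=o(b)$. By Lemma 5, $\mathcal C$ and $\mathcal R$ carry $o(1)$ clock. Hence $\mathcal D$ carries clock $\sigma_{k+1}-\sigma_k+o(1)$, and it is nonempty. On $\mathcal D$, every $l\in S_k$ has
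$$b/\Gamma^3\le\alpha_l\le K\Gamma b,$$
so $p_l=\beta/4+o(1)$ and $P=1-k\beta/4+o(1)$. This completes Theorem 3.

If $k\beta<2$, then $a/b^2\le e^{-c\Gamma}$, so $|\mathcal C|+|\mathcal R|=o(T)$. Integrating the clock over $\mathcal D$ gives the first part of Theorem 4.

If $k\beta>2$, Lemma 5 gives
$$Ta/b^2\le|I_k|\le K\Gamma^3Ta/b^2,\qquad\frac{|\mathcal D\cup\mathcal R|}{|I_k|}\le K\Gamma^3\frac{(a+b)^2}{a}=o(1).$$
On $\mathcal C$ we have $H\le\log k+o(1)$. Since $Ta/b^2=n\sqrt\eta\,e^{-2\Gamma/k}/\Gamma$, the second part follows. ∎

### A.6 Almost every target is regular

Almost every $\theta$ has no zero coefficient, and then every token blows up at a finite clock. Fix $l$ and all coefficients except $\theta_{\{l\}}$. Until $l$ blows up, the other tokens follow the race with $l$ removed. That race has finitely many blow-up clocks, none depending on $\theta_{\{l\}}$.

By comparison in Eqn. 3, the blow-up clock of $l$ is strictly decreasing in $|\theta_{\{l\}}|$. So a tie involving $l$ occurs for only finitely many values of $\theta_{\{l\}}$. Fubini's theorem completes the proof. ∎
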